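\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ol}{\mathcal{A}}
\newcommand{\bol}{\mathcal{B}}

\title{The Price of Combining Online Learning Guarantees Under Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unconstrained online learning algorithms with constant regret at the origin can be combined by adding their iterates: the sum is at most a constant worse than the best of them (Cutkosky, 2019). We determine how far this result extends to closed convex domains. A constant penalty is possible only on cones. On bounded domains the optimal penalty has order $\sqrt T$, and on all remaining domains it is at least linear. It has order $T^2$ on the epigraph of a parabola, and it can be superpolynomial. For every unbounded domain we characterize the penalty, up to absolute constants in its value and in the horizon, by a deterministic race between two players who see the gradients in advance. A simple combiner that never reads the gradients attains it. We also show that an algorithm can always be made optimistic at constant extra regret if and only if the domain is bounded or a cone.
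\end{abstract}

\section{Online Learning with Constraints}\label{sec:intro}

In online linear optimization, a learner picks a point $w_t$ in a closed convex set $W$ and then sees a gradient $g_t$ with $\|g_t\|\le1$. After $T$ rounds, its regret against $u\in W$ is
\[
R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle .
\]
Parameter-free algorithms \citep{mo14,op16,co18} keep $R_T(0)$ below a constant $\epsilon$. Cutkosky \citep{c19} showed that this property alone makes algorithms easy to combine. If $W$ is a whole vector space and $k$ base algorithms satisfy $R^i_T(0)\le\epsilon$, then the sum of their iterates satisfies
\begin{equation}\label{eqn:goal}
R_T(u)\le\min_{i\le k}R^i_T(u)+P\qquad\text{for all gradient sequences and all }u\in W,
\end{equation}
with penalty $P=(k-1)\epsilon$. The sum therefore inherits every guarantee of every base algorithm, including good performance that occurs by luck. The same paper uses this idea to let an algorithm exploit hints about future gradients while losing at most $\epsilon$ when the hints are wrong. The technique is now textbook material \citep{o19}, and has been carried over to unconstrained bandits \citep{rjcv26}.

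Under constraints the sum may leave $W$. The remedy proposed in \citep{c19} is the constraint reduction of \citep{co18}. It preserves bounds that are increasing in the norms $\|g_t\|$, up to a constant factor. However, it changes the gradients that the base algorithms see, so it does not give (\ref{eqn:goal}). Cutkosky and Mhammedi \citep{cm24} meet this difficulty on the epigraph of a parabola, where the reduction spoils a per-coordinate guarantee. Expert algorithms \citep{fkms17,clw21} stay inside $W$, but their penalty scales with the losses of the base algorithms, which can be exponentially large on an unbounded domain. On a ball, Bhaskara et al.\ \citep{bckp20} come within a factor $O(\log k)$ of the best of $k$ monotone regret bounds. To our knowledge, the optimal penalty in (\ref{eqn:goal}) under constraints has not been determined.

We define the \emph{price} $P_T$ as the infimum of those $P$ such that, for any $k$ algorithms on $W$ with $R_T^i(0)\le\epsilon$, some algorithm on $W$ satisfies (\ref{eqn:goal}). The combining algorithm is unrestricted. It may inspect the base algorithms, simulate them on other gradients, or ignore them. We characterize $P_T$ on every domain. For fixed $\epsilon$ and large $T$, some of the resulting rates are:
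\begin{center}
\begin{tabular}{ll}
\hline
Domain & Price $P_T$\\
\hline
a cone & $\Theta(k\epsilon)$\\
a bounded set & $\Theta(\sqrt{T\log k})$\\
any other polyhedron, such as $(-\infty,1]$ & $\Theta(kT)$\\
$\{(a,b):b\ge|a|^q\}$ with $q>1$ & $\Theta(kT^{q/(q-1)})$\\
$\{(a,b):a\ge0,\ b\ge a\log(e+a)\}$ & $\exp\big(\Theta(\sqrt{T/\log T})\big)$\\
\hline
\end{tabular}
\end{center}
Thus a single linear constraint can raise the price from constant to linear. On unbounded domains, allowing a multiplicative factor in front of the base regret does not remove the obstruction.

Section \ref{sec:lower} introduces the race and proves the lower bound. Section \ref{sec:upper} gives a combiner that matches it on every unbounded domain. Section \ref{sec:rates} derives the rates above, and Section \ref{sec:optimism} treats optimism.

\subsection{Definitions and Notation}

Throughout, $\|\cdot\|$ is the Euclidean norm and $W\subseteq\R^d$ is closed and convex, with $0\in W$ and $W\ne\{0\}$. We write $\Pi$ for projection onto $W$, so that $\|\Pi(x)\|\le\|x\|$. The recession cone is $K=\{x:sx\in W\text{ for all }s\ge0\}$, and $W$ is a \emph{cone} if $W=K$. When $W$ is unbounded, $K$ contains a unit vector, which we call $v$. Since $P_T$ is nondecreasing in $k$, we take $k=2^\ell$ with $\ell\ge1$. Asymptotic statements hold for $T$ large in terms of $W$, $\epsilon$ and $k$, with constants that may depend on $W$ and $\epsilon$. Algorithms are deterministic. The lower bounds extend to the expected regret of randomized algorithms by replacing each iterate with its mean.

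We use the betting view of \citep{mo14,op16}. An algorithm with \emph{capital} $z$ has \emph{wealth} $M_t=z-\sum_{s\le t}\langle g_s,w_s\rangle$, so that
\begin{equation}\label{eqn:wealth}
R_T(u)=z-M_T-\sum_{t=1}^T\langle g_t,u\rangle .
\end{equation}
It is \emph{solvent} if it always plays $\|w_t\|\le M_{t-1}$. This is equivalent to guaranteeing $R_T(0)\le z$. Indeed, solvency keeps the wealth nonnegative, while a first violation is punished by $g_t=w_t/\|w_t\|$ followed by zeros. A solvent algorithm can at most double its wealth in one round.

The base algorithms are therefore solvent with capital $\epsilon$. We write $m^i_t$ for their wealths, $m_t$ for their average wealth, and $x_t$ for their average iterate. Then $x_t\in W$ and $\|x_t\|\le m_{t-1}\le2^{t-1}\epsilon$. By (\ref{eqn:wealth}), a combiner with capital $z$ achieves penalty $z-\epsilon$ exactly when it guarantees $M_T\ge\max_im^i_T$.

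\section{A Lower Bound}\label{sec:lower}

Consider $W=(-\infty,1]$ and two base algorithms. While the gradients equal $-1$, both soon play $1$, and each earns about $T$. A combiner cannot earn much more, because it cannot play $2$. In the last round, one base algorithm stakes all of its wealth in the unbounded direction and the other plays $0$. Under a random sign, the better of the two ends with about $3T/2$ on average, while the combiner ends with at most about $T$.

To get the most out of this idea on a general domain, we optimize the first stage. Define
\[
f_g(z)=z+\max\{-\langle g,x\rangle:\ x\in W,\ \|x\|\le z\},\qquad F_{\bg}=f_{g_T}\circ\dots\circ f_{g_1}.
\]
These functions are strictly increasing. The value $F_{\bg}(z)$ is the largest wealth that a solvent player with capital $z$ can reach on the sequence $\bg=(g_1,\dots,g_T)$, if it knows $\bg$ in advance.

In the \emph{race}, two such players face the same gradients. The \emph{poor} player has capital $\epsilon$ and the \emph{rich} player has capital $z$. The poor player \emph{catches up} if the ratio of their wealths falls to $\kappa=3k/4$ or below. The largest head start that can be overcome in $T$ rounds is
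\[
\Gamma_T=\sup\{z\ge0:\ F_{\bg}(z)\le\kappa F_{\bg}(\epsilon)\text{ for some }\bg\text{ of length }T\}.
\]
This is nondecreasing in $T$, and $\kappa\epsilon\le\Gamma_T\le2^T\kappa\epsilon$.

\begin{Theorem}\label{thm:lower}
Let $W$ be unbounded and $0<z<\Gamma_T$. There are $k$ base algorithms such that the following hold for every algorithm on $W$.
\begin{enumerate}
\item With horizon $N=T+\ell^2$, some gradient sequence gives $R_N(u)>\min_iR^i_N(u)+z-\epsilon$ for all $u$.
\item With horizon $N=2(T+\ell^2)+1$, some gradient sequence and some $u\in W$ give
\[
\min_iR^i_N(u)\le\epsilon\qquad\text{and}\qquad R_N(u)>z.
\]
\end{enumerate}
\end{Theorem}

The first part bounds the price. The second shows that the obstruction concerns positive regret: the combiner does badly against a comparator that one base algorithm essentially matches.

\begin{proof}
Choose $\bg$ with $F_{\bg}(z)<\kappa F_{\bg}(\epsilon)$, and index the base algorithms by the subsets $I\subseteq\{1,\dots,\ell\}$. For $T$ rounds they all play the moves of the poor player on $\bg$. If a gradient deviates from $\bg$, they play $0$ forever. The next $\ell^2$ rounds form $\ell$ blocks of length $\ell$. In the blocks belonging to $I$, algorithm $I$ plays its current wealth times $v$, and in the other blocks it plays $0$. In any later round, each plays its current wealth times $v$. All of these algorithms are solvent.

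Give the combiner capital $z$. If it is not solvent, then $R_N(0)>z$ on some sequence, and both parts follow. Otherwise its wealth after $\bg$ is at most $F_{\bg}(z)$. Let the next $\ell^2$ gradients be independent and uniform on $\{\pm v\}$. This leaves the expected wealth of the combiner unchanged. Betting through a block multiplies wealth by $2^\ell$ with probability $2^{-\ell}$, and by $0$ otherwise. The best base algorithm bets in exactly the winning blocks, so
\[
\E\max_im^i_{T+\ell^2}=(2-2^{-\ell})^\ell F_{\bg}(\epsilon)\ge k(1-\ell2^{-\ell-1})F_{\bg}(\epsilon)\ge\kappa F_{\bg}(\epsilon)>F_{\bg}(z).
\]
Hence some outcome has $M_{T+\ell^2}<\max_im^i_{T+\ell^2}$, which proves the first part.

For the second, follow this outcome by $T+\ell^2+1$ gradients equal to $-v$. Every base algorithm doubles its wealth in each of these rounds, so $M_N<\max_im^i_N$. The vector $\theta=-\sum_{t\le N}g_t$ has $\langle\theta,v\rangle\ge1$. Choose a nonnegative multiple $u$ of $v$ with $\langle\theta,u\rangle=\max_im^i_N$, and apply (\ref{eqn:wealth}).
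\end{proof}

In financial terms, the combiner must superhedge an option on the best of $k$ portfolios. The connection between regret and option pricing is due to DeMarzo et al.\ \citep{dkm06}, and superhedging under portfolio constraints was studied in diffusion models by Cvitani\'c and Karatzas \citep{ck93}.

\section{An Optimal Combiner}\label{sec:upper}

Theorem \ref{thm:lower} lets the combiner foresee all but $\ell^2$ of the gradients, so one might expect it to be loose. We now show that it is tight on every unbounded domain.

Adding the iterates means playing $kx_t$. We instead play $\Pi(\lambda_tx_t)$, for a \emph{leverage} $\lambda_t$ that starts above $k$ and decreases. Projection costs at most $\dist(\lambda_tx_t,W)$ in round $t$, so $M_t-M_{t-1}\ge\lambda_t(m_t-m_{t-1})-\dist(\lambda_tx_t,W)$. Since $m_{t-1}\ge\|x_t\|$, any nonincreasing leverage satisfies
\begin{equation}\label{eqn:leverage}
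M_t-\lambda_tm_t\ \ge\ M_{t-1}-\lambda_{t-1}m_{t-1}+(\lambda_{t-1}-\lambda_t)\|x_t\|-\dist(\lambda_tx_t,W).
\end{equation}
Lowering the leverage thus releases wealth that can pay for the projection. When $x_t$ is small, little is released, and we would rather pay from a reserve. Algorithm \ref{alg:combine} balances these two sources, and enlarges the reserve whenever it pays for a large iterate. Setting aside part of a gambler's gains is a familiar device \citep{dawid11}. Here the amount set aside is tied to the cost of projection.

\begin{algorithm}[h]
\caption{Leveraged Averaging}\label{alg:combine}
\begin{algorithmic}
\STATE {\bfseries Input:} $k$ algorithms on $W$ with regret at most $\epsilon$ at the origin, and a budget $\Delta\ge k\epsilon$.
\STATE Set $A_0=\Delta$ and $\lambda_0=\sqrt{k\Delta/\epsilon}$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Let $x_t$ be the average of the base iterates.
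\STATE Set $r_t=\|x_t\|+kA_{t-1}/\lambda_{t-1}^2$ and $\beta_t=\dist(\lambda_{t-1}x_t,W)/(\lambda_{t-1}r_t)$.
\STATE Set $\lambda_t=\lambda_{t-1}/(1+2\beta_t)$ and $A_t=A_{t-1}+\lambda_t\beta_tr_t$.
\STATE Play $w_t=\Pi(\lambda_tx_t)$, and pass $g_t$ unchanged to the base algorithms.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for every unbounded $W$ and all $k$, $\epsilon$ and $T$. If $\Delta\ge\max(4k\epsilon,\Gamma_{CT})$, then Algorithm \ref{alg:combine} satisfies (\ref{eqn:goal}) with penalty $\Delta-\epsilon$. Consequently, for $T\ge\ell^2$,
\[
\Gamma_{T-\ell^2}\ \le\ P_T+\epsilon\ \le\ 6\,\Gamma_{CT}.
\]
\end{Theorem}

The constants do not depend on the domain or the dimension, and we have not optimized $C$. On a cone, $\beta_t$ is always zero, and with $\Delta=k\epsilon$ the algorithm just adds the iterates.

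The proof has two steps. The first shows that the algorithm succeeds as long as its leverage stays at least $k$.

\begin{Lemma}\label{thm:invariant}
With capital $\Delta$, Algorithm \ref{alg:combine} has $M_t\ge\lambda_tm_t+(1-k/\lambda_t)A_t$ for all $t$. In particular, if $\lambda_T\ge k$, then $M_T\ge\sum_im^i_T$.
\end{Lemma}
\begin{proof}
Equality holds at $t=0$. Let $s_t=A_t-A_{t-1}=\lambda_t\beta_tr_t=(\lambda_{t-1}-\lambda_t)r_t/2$. The function $\dist(\cdot,W)$ is convex and vanishes at $0$, so
\[
\dist(\lambda_tx_t,W)\le\frac{\lambda_t}{\lambda_{t-1}}\dist(\lambda_{t-1}x_t,W)=s_t.
\]
By (\ref{eqn:leverage}), the increment of $M_t-\lambda_tm_t$ is at least $(\lambda_{t-1}-\lambda_t)\|x_t\|-s_t$. The increment of $(1-k/\lambda_t)A_t$ is
\[
\Big(1-\frac k{\lambda_t}\Big)s_t-(\lambda_{t-1}-\lambda_t)\frac{kA_{t-1}}{\lambda_t\lambda_{t-1}}
\le s_t-(\lambda_{t-1}-\lambda_t)(r_t-\|x_t\|)=(\lambda_{t-1}-\lambda_t)\|x_t\|-s_t .
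\]
The claim follows by induction.
\end{proof}

The second step turns any run that exhausts the leverage into a race in which the poor player catches up. From each halving of the leverage we extract one direction in which the poor player gains quickly and the rich player gains little.

\begin{Lemma}\label{thm:race}
Let $W$ be unbounded and $\Delta\ge4k\epsilon$. If $\lambda_T<k$ on some run of Algorithm \ref{alg:combine}, then $\Gamma_{CT}>\Delta$.
\end{Lemma}
\begin{proof}
We may assume that $T$ is the first round with $\lambda_T<k$. Since $\beta_t\le1$, we have $\lambda_{t-1}\le3\lambda_t$. Since $\lambda_0\epsilon\le\Delta$, we also have $A_t-A_{t-1}\le\lambda_{t-1}r_t\le2^{t-1}\Delta+A_{t-1}$ for $t\le T$. Hence $A_T\le3^T\Delta$.

\emph{Phases.} For $\mu\in(\lambda_T,\lambda_0]$, let $t(\mu)$ be the round with $\lambda_t<\mu\le\lambda_{t-1}$. Define
\[
A(\mu)=\Delta+\frac12\int_\mu^{\lambda_0}r_{t(\mu')}\,d\mu',
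\]
so that $A$ is nonincreasing and $A(\lambda_t)=A_t$. Let $L_j=2^{-j}\lambda_0$, and let $J$ be the index with $k\le L_J<2k$. Then $J\ge1$, because $\lambda_0\ge2k$. Put $a_j=A(L_j)$ for $0\le j\le J$. For $1\le j\le J$, \emph{phase} $j$ is the interval $(L_j,2L_j]$, and $T_j$ is the number of values that $t(\mu)$ takes on it. Each round meets at most three phases, so $J\le\sum_jT_j\le3T$.

\emph{One direction from each phase.} Fix $j$ and write $L=L_j$. The mean of $r_{t(\mu)}$ over the phase is $2(a_j-a_{j-1})/L$. By Markov's inequality, $r_{t(\mu)}$ is at most twice this mean on a set of length at least $L/2$. A single round $t$ accounts for at least $L/(2T_j)$ of that set. Write $x=x_t$, $r=r_t$ and $\lambda=\lambda_{t-1}$. Then $\lambda_t<2L$ and $\lambda<6L$, and
\begin{equation}\label{eqn:witness}
\beta_t=\frac{\lambda-\lambda_t}{2\lambda_t}\ge\frac1{8T_j},\qquad
\frac{Lr}4\le a_j-a_{j-1},\qquad
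a_{j-1}\le A_t\le\frac{\lambda^2r}k+2Lr\le\frac{38L^2r}k .
\end{equation}
Let $n$ be the unit vector pointing from $\Pi(\lambda x)$ to $\lambda x$. Put $p=\langle n,x\rangle$ and $H=\langle n,\Pi(\lambda x)\rangle=\max_{y\in W}\langle n,y\rangle\ge0$. We have $\lambda p=H+\dist(\lambda x,W)=H+\lambda\beta_tr$ and $p\le\|x\|\le r$. Therefore
\begin{equation}\label{eqn:direction}
1\le r/p\le8T_j,\qquad H\le6Lp .
\end{equation}

\emph{Building the race.} Let $Q=4000$ and give the rich player capital $Q\Delta$. Say that the race is in \emph{position} $(a,L)$ if the rich player has at most $Qa$ and the poor player has at least $ka/L^2$. It starts in position $(a_0,L_0)$. For $\eta\in[0,1]$, the gradient $-\eta v$ multiplies both wealths by exactly $1+\eta$. Using such gradients, we can \emph{rescale} position $(a,L)$ to $(a',L)$, for any $a'\ge a$, in $\lceil\log_2(a'/a)\rceil$ rounds.

Suppose the race is in position $(a_{j-1},2L)$, where $L=L_j$. Put
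\[
a'=a_{j-1}+Lr/8,\qquad a''=a_{j-1}+Lr/4 .
\]
By (\ref{eqn:witness}), $a''\le\min(2a',\,a_j,\,39L^2r/k)$. First rescale to $(a',2L)$. The poor player now has at least $z=ka'/(4L^2)\le10r$, so it can afford the point $\frac z{10r}x\in W$. Next use the gradient $-n$ for $\lceil70r/p\rceil\le71r/p$ rounds. The poor player gains at least $7z$, and so ends with at least $8z\ge ka''/L^2$. By (\ref{eqn:direction}), the rich player gains at most $426Lr\le Q(a''-a')$. The race is now in position $(a'',L)$. If $j<J$, rescale to $(a_j,L)$ and go on to the next phase.

\emph{Catching up.} When $j=J$ we have $k\le L<2k$. In position $(a'',L)$, the rich player then has at most $156Qkr$ and the poor player has at least $r/8$. Keep using the gradient $-n$. The poor player can afford $x/8$, so after $\lceil192r/p\rceil$ rounds it has at least $24r$. As $H\le12kp$, the wealth of the rich player is still at most an absolute constant times $kr$.

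From now on the poor player can afford both $x$ and $\frac2k\Pi(\lambda x)$, since the latter lies in $W$ and has norm at most $24r$. Its gain per round is thus some $G\ge\max(p,2H/k)$, while the rich player gains at most $H$. We have
\[
\kappa G-H=\Big(\frac k2G-H\Big)+\frac k4G\ge\frac{kp}4 .
\]
So the poor player catches up within an absolute constant times $r/p$ further rounds.

\emph{Counting rounds.} By (\ref{eqn:direction}), the number of rounds that use the directions $-n$ is at most an absolute constant times $\sum_jT_j\le3T$. There are at most $2J$ rescalings, whose factors multiply to at most $A_T/\Delta\le3^T$. They take at most $2J+T\log_23\le8T$ rounds. Hence $\Gamma_{CT}\ge Q\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{thm:race}, $\lambda_T\ge k$ on every run. Lemma \ref{thm:invariant} then gives $M_T\ge\max_im^i_T$, so the penalty is $\Delta-\epsilon$. The upper bound on $P_T$ follows because $4k\epsilon\le6\kappa\epsilon\le6\Gamma_{CT}$. The lower bound is Theorem \ref{thm:lower}.
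\end{proof}

Lemma \ref{thm:invariant} dominates the sum of the base wealths, not only their maximum. By (\ref{eqn:wealth}), we therefore also recover the stronger form of the guarantee in \citep{c19}: whenever $u=\sum_iu_i$, we have $R_T(u)\le\sum_iR^i_T(u_i)+\Delta-k\epsilon$.

\section{Rates}\label{sec:rates}

We now compute the price from the shape of $W$. The following Lemma generalizes the half-line example.

\begin{Lemma}\label{thm:constant}
Let $\|n\|\le1$, and suppose $x\in W$ attains $H=\max_{y\in W}\langle n,y\rangle>0$. Against the constant gradient $-n$, a solvent player with any positive capital can afford $x$ after finitely many rounds. If the poor player can afford $x$ after $\tau$ rounds, then
\[
\Gamma_T\ge\big(\kappa(T-\tau)-T\big)H .
\]
If $W$ is not a cone, then such a pair $(n,x)$ exists with $\|n\|=1$.
\end{Lemma}
\begin{proof}
A player with wealth $m$ can play $\min(1,m/\|x\|)\,x$. This multiplies its wealth by $1+H/\|x\|$ until it can afford $x$. The bound on $\Gamma_T$ follows from $F_{\bg}(\epsilon)\ge(T-\tau)H$ and $F_{\bg}(z)\le z+TH$.

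If $W$ is not a cone, take $y\in W$ and $s>1$ with $sy\notin W$. Let $x=\Pi(sy)$, and let $n$ be the unit vector from $x$ to $sy$. Then $s\langle n,y\rangle>H\ge0$, and so $H\ge\langle n,y\rangle>0$.
\end{proof}

Faster rates occur when $W$ moves away from its recession cone. We measure this by
\[
\phi(m)=\max\{\dist(x,K):\ x\in W,\ \|x\|\le m\}.
\]

\begin{Theorem}\label{thm:rates}
Exactly one of the following holds.
\begin{enumerate}
\item $W$ is a cone, and $P_T=\Theta(k\epsilon)$.
\item $W$ is bounded, and $P_T=\Theta(\sqrt{T\log k})$.
\item $W$ is unbounded and not a cone, and $P_T=\Omega(kT)$.
\end{enumerate}
In the third case, if $\phi(m)=\Theta(m^\gamma)$ as $m\to\infty$ for some $\gamma\in[0,1)$, then $P_T=\Theta(kT^{1/(1-\gamma)})$.
\end{Theorem}
\begin{proof}
A convex cone is closed under addition, so adding the iterates gives $P_T\le(k-1)\epsilon$. Theorem \ref{thm:lower} gives $P_T\ge(\kappa-1)\epsilon\ge k\epsilon/4$. The bounded case reduces to prediction with expert advice, and is proved in Appendix \ref{sec:bounded}. The linear lower bound follows from Lemma \ref{thm:constant} and Theorem \ref{thm:lower}.

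For the last claim, let $\alpha=1/(1-\gamma)$ and define
\[
\Psi(s)=\max_{x\in W}\big[s\dist(x,K)-\|x\|\big]=\max_{m\ge0}\big[s\phi(m)-m\big]=\Theta(s^\alpha).
\]
The maxima are attained because $\phi(m)=o(m)$. For the upper bound, use the leverage $\lambda_t=k(2-t/T)$. Since $K\subseteq W$, we have $\dist(\lambda_tx_t,W)\le2k\dist(x_t,K)$. By (\ref{eqn:leverage}), $M_t-\lambda_tm_t$ decreases by at most $k\Psi(2T)/T$ per round. So capital $2k\epsilon+k\Psi(2T)$ guarantees $M_T\ge km_T$.

For the lower bound, take $s$ large enough that $\Psi(s)>0$, and let $x$ attain $\Psi(s)$. Let $n$ be the unit vector from the projection of $x$ onto $K$ to $x$. Then $\langle n,y\rangle\le\dist(y,K)$ for all $y$, with equality at $x$. Hence $x$ also maximizes the concave function $s\langle n,y\rangle-\|y\|$ over $W$. By first-order optimality, $x$ maximizes $\langle\nu,y\rangle$ over $W$, where
\[
\nu=n-\frac x{s\|x\|}.
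\]
We have $\langle\nu,x\rangle=\Psi(s)/s$. We also have $\|\nu\|\le1$, since $s\langle n,x\rangle\ge\|x\|$, and $\|x\|\le\Psi(2s)$, since $\Psi(2s)\ge2\Psi(s)+\|x\|$.

Suppose the poor player has wealth $m$, at least a large constant $m_*$. Choose $s=cm^{1-\gamma}$, with $c$ small enough that $\Psi(2s)\le m$. Under the gradient $-\nu$, the poor player can afford $x$ and gains $\Psi(s)/s=\Omega(m^\gamma)$. The rich player gains no more. By Lemma \ref{thm:constant}, the poor player can first be brought to $m_*$ in $O(1)$ rounds, during which the rich player gains $O(1)$. We obtain a sequence with $F_{\bg}(\epsilon)=\Omega(T^\alpha)$ and $F_{\bg}(z)\le z+F_{\bg}(\epsilon)+O(1)$ for all $z$. Thus $\Gamma_T\ge(\kappa-1)F_{\bg}(\epsilon)-O(1)=\Omega(kT^\alpha)$.
\end{proof}

A polyhedron is the sum of a polytope and its recession cone, so in the third case it has $\gamma=0$. The epigraph of $|a|^q$ has $\gamma=1/q$.

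More generally, suppose $W$ is semialgebraic. Then so is $\phi$. An eventually positive semialgebraic function is asymptotic to $cm^\gamma$ for some $c>0$ and rational $\gamma$ (the growth dichotomy lemma, see \citep{hp17}). In the third case $\gamma\ge0$, since $\phi$ is positive and nondecreasing. Also $\gamma<1$, because if $y_j\in W$ and $\|y_j\|\le m_j\to\infty$, then every limit point of $y_j/m_j$ lies in $K$. So for fixed $k$, the rates that occur on semialgebraic domains are exactly
\[
P_T=\Theta(T^\alpha),\qquad\alpha\in\{0,\tfrac12\}\cup\big(\mathbb Q\cap[1,\infty)\big).
\]

Our base algorithms so far promise nothing except small regret at the origin. One might hope that algorithms with good worst-case regret are easier to combine. On any closed convex domain containing $0$, \citep{co18} gives an algorithm with
\begin{equation}\label{eqn:pf}
R_T(u)\le\epsilon+O\Bigg(\|u\|\sqrt{\Lambda\sum_{t=1}^T\|g_t\|^2}+\|u\|\Lambda\Bigg),\qquad\Lambda=\log\Big(e+\frac{T\|u\|}\epsilon\Big).
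\end{equation}

\begin{Theorem}\label{thm:good}
On $W=\{(a,b):b\ge|a|^q\}$ with $q>1$, there are two algorithms that both satisfy (\ref{eqn:pf}) and for which (\ref{eqn:goal}) requires $P=\Omega(T^{q/(q-1)})$.
\end{Theorem}
\begin{proof}
Take the race built in the proof of Theorem \ref{thm:rates}, with $T-1$ rounds and with capital $\epsilon/2$ for the poor player. Each $-\langle g_t,\cdot\rangle$ is bounded above on $W$, so each $g_t$ has a nonnegative second coordinate. By symmetry, changing the sign of the first coordinate of any $g_t$ leaves $F_{\bg}$ unchanged. Choose these signs greedily so that the partial sums of the first coordinates stay in $[-1,1]$. Then $-\sum_{s\le t}\langle g_s,u\rangle\le\|u\|$ for all $t<T$ and $u\in W$.

Use the two base algorithms of Theorem \ref{thm:lower} with capital $\epsilon/2$. After a deviation from $\bg$, let them start the algorithm of (\ref{eqn:pf}) with parameter $\epsilon/2$. By (\ref{eqn:wealth}), their regret through the first deviation, or through round $T$ if there is none, is at most $\epsilon/2+2\|u\|$. So both satisfy (\ref{eqn:pf}). A combiner with penalty $P$ is solvent with capital $P+\epsilon$, and the random last gradient forces $F_{\bg}(P+\epsilon)\ge\frac32F_{\bg}(\epsilon/2)$. As before, this gives $P\ge\frac12F_{\bg}(\epsilon/2)-O(1)$.
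\end{proof}

Beyond polynomial rates, the bound $O(k\Psi(2T))$ from the linear schedule can be far too large. It is exponential in $T$ on the following domain, where Theorem \ref{thm:upper} gives the correct rate. The proof is in Appendix \ref{sec:entropy}.

\begin{Theorem}\label{thm:entropy}
For $W=\{(a,b):a\ge0,\ b\ge a\log(e+a)\}$, we have $\log P_T=\Theta(\sqrt{T/\log T})$.
\end{Theorem}

\section{Safe Optimism}\label{sec:optimism}

Now suppose that the learner receives a hint $h_t$, with $\|h_t\|\le1$, before it picks $w_t$. On any closed convex domain containing $0$, \citep[Section 4]{c19} with the base learners of \citep{co18} gives an algorithm $\bol$ with
\begin{equation}\label{eqn:opt}
R^{\bol}_T(u)\le\epsilon+O\Bigg(\|u\|\sqrt{\Lambda\sum_{t=1}^T\|g_t-h_t\|^2}+\|u\|\Lambda\Bigg).
\end{equation}
Without constraints, \citep{c19} also ensures $R_T(u)\le R^{\ol}_T(u)+\epsilon$ for a given algorithm $\ol$, whatever the hints. With constraints, it ensures only twice the regret \emph{bound} of $\ol$. We determine where the stronger form of safety is available. Below, $\tilde O$ hides factors logarithmic in $T$.

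\begin{Theorem}\label{thm:safe}
\begin{enumerate}
\item Let $W$ be bounded or a cone, and let $\ol$ guarantee $R^{\ol}_T(0)\le\epsilon$. Then some algorithm on $W$ guarantees both $R_T(u)\le R^{\ol}_T(u)+\epsilon$ and, for each fixed $u\in W$,
\[
R_T(u)\le\tilde O\Bigg(1+\sqrt{\sum_{t=1}^T\|g_t-h_t\|^2}\Bigg).
\]
\item For any other $W$, there are $x\in W$ and $H>0$ such that, for all large $T$, some algorithm $\ol$ satisfying (\ref{eqn:pf}) has the following property. Every algorithm that guarantees $R_T(u)\le R^{\ol}_T(u)+P$ for all hints and gradients suffers
\[
R_T(x)\ge H\sqrt T-P-O(1)
\]
on a sequence with $h_t=g_t$ for all $t$.
\end{enumerate}
\end{Theorem}

In the second case, even perfect hints cannot improve the $\sqrt T$ rate unless the algorithm accepts a penalty of that order. For bounded domains, we use the idea of anchoring an expert algorithm at a baseline, due to Even-Dar et al.\ \citep{ekmw08} and Sani et al.\ \citep{snl14}.

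\begin{proof}
Let $y_t$ be the iterates of $\ol$. On a cone, add the iterates of $\ol$ and $\bol$. If $W$ is bounded, let $D=\max_{y\in W}\|y\|$ and run $\bol$, with parameter $\epsilon/2$, on the closed convex set $\{(D\eta,z):0\le\eta\le1,\ z\in\eta W\}$. Give it the gradient $\frac12(-\langle g_t,y_t\rangle/D,\,g_t)$, and the hint formed from $h_t$ in the same way. This linear map does not increase norms. When $\bol$ outputs $(D\eta_t,z_t)$, play $w_t=(1-\eta_t)y_t+z_t\in W$. The regret of $\bol$ at $0$ is $\frac12(R_T(u)-R^{\ol}_T(u))$, and its regret at $(D,u)$ is $\frac12R_T(u)$. The first part now follows from (\ref{eqn:opt}).

For the second part, take $n$, $x$ and $H$ from Lemma \ref{thm:constant}, with $\|n\|=1$. Start $\ol$ with capital $\epsilon/2$. While the gradients equal $-n$, it plays $\min(1,m/\|x\|)\,x$, where $m$ is its wealth. This point equals $x$ after $\tau=O(1)$ rounds. If all of the first $T-1$ gradients equal $-n$, it plays $y_T=H\sqrt T\,v$, which it can afford for large $T$. After an earlier deviation, it starts the algorithm of (\ref{eqn:pf}) with parameter $\epsilon/2$.

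We check that $\ol$ satisfies (\ref{eqn:pf}). Let $t$ be the round of the first deviation, or $T$ if there is none. The wealth $m$ after round $t$ is nonnegative and at least $(t-1-\tau)H-\|y_t\|$. For $u\in W$, put $\eta=\max(\langle n,u\rangle,0)/H\le\min(1,\|u\|/H)$. Since $m\ge\eta m$, the regret through round $t$ is at most
\[
\frac\epsilon2-\eta m+(t-1)\eta H+\|u\|\le\frac\epsilon2+\|u\|\Big(1+\tau+\frac{\|y_t\|}H\Big).
\]
If $t<T$, then $\|y_t\|\le\|x\|$. If $t=T$, then $\|y_t\|/H=\sqrt T$ and $\sum_s\|g_s\|^2\ge T-1$. In both cases (\ref{eqn:pf}) holds.

Now let $h_t=g_t=-n$ for $t<T$, and let $h_T=v$. After $T-1$ rounds, no algorithm leads $\ol$ by more than $\tau H$. Safety against $g_T=-v$ therefore forces $\langle v,w_T\rangle\ge H\sqrt T-\tau H-P$. Choose $g_T=v$ instead, so that every hint is correct. The first $T-1$ rounds contribute nonnegative regret against $x$. Hence
\[
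R_T(x)\ge\langle v,w_T-x\rangle\ge H\sqrt T-P-\tau H-\|x\|.\qedhere
\]
\end{proof}

If $\ol$ only has to satisfy $R^{\ol}_T(0)\le\epsilon$, its last bet can have size $HT/2$. The same argument then shows that every algorithm that stays within $o(T)$ of $\ol$ suffers linear regret against the fixed point $x$. So on these domains one cannot in general attach a sublinear worst-case guarantee to an algorithm while keeping its good runs.

\section{Conclusion}

The guarantee obtained by adding iterates extends to cones and to no other convex domain. On every unbounded domain, the price of combining is determined by a deterministic race, and a projected, leveraged average attains it. The price can be linear, polynomial or superpolynomial, and the same obstruction rules out safe optimism unless the domain is bounded or a cone. These lower bounds concern general-purpose combination. Particular families of regret bounds may still be cheap to combine by using their structure. Our characterization leaves a constant factor in the horizon, which affects the constant in the exponent of a superpolynomial rate. We do not know whether it can be removed.

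\appendix

\section{Bounded Domains}\label{sec:bounded}

Here we prove the second case of Theorem \ref{thm:rates}. Let $D$ be the diameter of $W$. In each round the losses of the base algorithms lie in an interval of length $D$. The exponentially weighted average of their iterates therefore has penalty at most $D\sqrt{(T/2)\log k}$ \citep[Theorem 2.2]{cl06}.

For the lower bound, let $x$ be a point of $W$ of largest norm, and use the gradient $-x/\|x\|$ for $\lceil2T/3\rceil$ rounds. The base algorithms follow the strategy of Lemma \ref{thm:constant}, and play $x$ after $\tau=O(1)$ rounds. At the end of this stage no combiner leads them by more than $\tau\|x\|$. For large $T$, each has wealth at least $T\|x\|/3$, so it stays solvent whatever it plays in the remaining rounds. If a gradient deviates during this stage, they play $0$ forever.

Choose $y,y'\in W$ at distance $D$. Form $\ell$ blocks of $N=\lfloor T/(3\ell)\rfloor$ further rounds, with gradients independent and uniform on $\{\pm(y-y')/D\}$. Any leftover gradients are zero. Assign to the $2^\ell$ base algorithms all ways of choosing $y$ or $y'$ in each block. The combiner gains $0$ in expectation over these blocks. If $Z$ is a sum of $N$ independent signs, then the expected gain of the best base algorithm is
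\[
\frac{\ell D}2\,\E|Z|\ge\frac{\ell D}2\sqrt{N/2}
\]
by Khintchine's inequality. Hence $P_T\ge\Omega(D\sqrt{T\log k})-\tau\|x\|$.

\section{Proof of Theorem \ref{thm:entropy}}\label{sec:entropy}

By Theorem \ref{thm:upper}, it suffices to show that $\log\Gamma_T=\Theta(\sqrt{T/\log T})$. Let $S$ be a large integer.

\paragraph{Upper bound.} We first show that if $x\in W$, $M>1$, $1\le\rho\le M^{1/4}$ and $\rho\|x\|\le M$, then
\begin{equation}\label{eqn:entropydist}
\dist(\rho x,W)\le\frac{16M\log\rho}{\log^2M}.
\end{equation}
Write $x=(a,b)$ and put $a'=\rho a\log(e+a)/\log(e+\rho a)\le\rho a$. Then $(a',\rho b)\in W$, so
\[
\dist(\rho x,W)\le\rho a-a'\le\frac{\rho a\log\rho}{\log(e+a)}.
\]
If $a\le M^{1/4}$, this is at most $\sqrt M\log\rho$, and (\ref{eqn:entropydist}) follows from $\log^2M\le16\sqrt M$. Otherwise it follows from $\rho a\log(e+a)\le M$ and $\log(e+a)\ge\frac14\log M$.

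Consider any race in which the rich player has capital $e^S$. Let $M_t\ge e^S$ and $m_t$ be the wealths of the rich and poor players, and define $\rho_t$ by
\[
\log\rho_t=\frac S4\Big(1-\frac{16}{S^2}\Big)^t .
\]
We claim that $M_t\ge\rho_tm_t$. This holds at $t=0$ for large $S$. If it holds at $t$ and the poor player next plays $x$, then the rich player can afford $\Pi(\rho_tx)$. With $\delta=16(\log\rho_t)/S^2$, inequality (\ref{eqn:entropydist}) gives
\[
M_{t+1}\ge M_t+\rho_t(m_{t+1}-m_t)-\delta M_t\ge\rho_tm_{t+1}-\delta M_{t+1}.
\]
Thus $M_{t+1}\ge e^{-\delta}\rho_tm_{t+1}=\rho_{t+1}m_{t+1}$, which proves the claim. Catching up requires $\rho_T\le\kappa$, and hence $T=\Omega(S^2\log S)$. Therefore $\log\Gamma_T=O(\sqrt{T/\log T})$.

\paragraph{Lower bound.} Use the constant gradient $-n$, where $n=\frac12(1,-1/S)$. The point $(a,a\log(e+a))$ earns
\[
\frac a{2S}\big(S-\log(e+a)\big)
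\]
per round. Whenever this is nonnegative, $a\le e^S$ and the point has norm at most $2Sa$. In particular, $H=\max_{y\in W}\langle n,y\rangle$ is attained at a point of norm at most $2Se^S$. Taking $a=e^{S-2}$ shows that $H\ge e^{S-2}/(2S)$.

Suppose the poor player has wealth $2Sa$, where $a\le e^{S-j}$ and $2\le j\le S-1$. Then $\log(e+a)\le S-j+1$, so its wealth grows by a factor of at least $1+(j-1)/(4S^2)$ in the next round. It therefore reaches $a\ge e$ in $O(S\log S)$ rounds, and passes from $e^{S-j-1}$ to $e^{S-j}$ in $O(S^2/j)$ rounds. Summing over $j$, its wealth reaches $2Se^{S-2}$ in $O(S^2\log S)$ rounds.

From then on it earns at least $e^{S-2}/(2S)$ per round, so it can afford the maximizer after a total of $\tau=O(S^2\log S)$ rounds. Since $\kappa\ge3/2$, Lemma \ref{thm:constant} gives $\Gamma_{4\tau}\ge\tau H/2\ge e^{S-2}/(4S)$. Therefore $\log\Gamma_T=\Omega(\sqrt{T/\log T})$.

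\end{document}
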